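\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\setenumerate{label=(\roman*)}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\rv}[1]{\mathbf{#1}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\one}[1]{1\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{How much price variation do latent special covariates need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
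In a choice model with bounded covariates, a normal random coefficient on price, and an unrestricted random intercept, the taste parameters can be estimated at the rate $\sqrt n$ if covariates have a suitably smooth density. This paper gives a necessary and sufficient condition on the price distribution for the information about these parameters to be positive, and an estimator that is $\sqrt n$-consistent whenever the condition holds. With finitely many prices the parameters are identified but admit no polynomial rate, and I find the minimax rate with the exact constant in its exponent. Under finitely many prices, every light-tailed taste shock that identifies the distribution of the intercept gives zero information.
\end{abstract}

\section{Introduction}
\citet{kashaev} shows that an unobserved random coefficient can do the work of a special covariate with full support. In his model, the coefficient on a product characteristic, which I call price, is $\beta_0+\beta_1\rv d+\rv e$, where $\rv d$ is a bounded demographic variable and $\rv e$ is a taste shock. For normal $\rv e$ he reaches two conclusions. The distribution of the random intercept is nonparametrically identified, and $\beta=(\beta_0,\beta_1)$ has a $\sqrt n$-consistent estimator. The estimator averages derivatives of the choice probability, so it needs prices with a smooth density. Shelf prices and experimental prices often take only a few values. It is natural to ask whether continuous prices are a convenience of that estimator or a requirement of the model.

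I give three results. The first characterizes the price distributions under which $\beta$ has positive semiparametric information. In binary choice with price $\rv z$, the information matrix is nonsingular if
\begin{equation}\label{eq:thick}
\int_0^1\sqrt{\log\frac{1}{\Pr(z<\rv z\le z+s^2)}}\;ds<\infty
\end{equation}
for every $z$ in some interval, and it is zero otherwise. Some discrete distributions pass this test, and some distributions equivalent to the uniform fail it. Whenever the test is passed, one estimator, which has no smoothing parameter and does not use the price distribution, is $\sqrt n$-consistent. With many goods, the test for positive information applies along rays of the price vector.

The second result concerns finitely many prices. Two prices $z_1<z_2$ identify the model, but the minimax risk for $\beta$ is
\[
\left(\frac{z_2-z_1}{z_2+z_1}\right)^{(1+o(1))\log n/\log\log n},
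\]
which decays more slowly than any power of $n$. I obtain the corresponding formula for every finite set of prices.

The third result shows that the loss of information is not peculiar to normality. With finitely many prices, no taste shock with an exponential moment can both identify the distribution of the intercept and give positive information about $\beta$.

The paper belongs to the literature on identified parameters with zero information \citep{cham86,cham10,khan}. For random coefficients models, \citet{escanciano} proves zero information for distribution functions and quantiles of the heterogeneity, and \citet{gaillac} derive rates for its density in a linear model with bounded regressors. \citet{butucea} obtain logarithmic rates for an unknown noise scale in deconvolution. Here the same finite-dimensional parameter is regular for some covariate distributions and irregular for others, and I locate the boundary. I know of no earlier necessary condition or lower bound for $\beta$ in this model.

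Mathematically, the closest work is on Gaussian location-scale mixtures. As in functional differencing \citep{bonhomme}, positive information requires weights that eliminate the nuisance distribution. Here such weights form a signed mixture of normal densities that vanishes identically. \citet{le} construct such mixtures when the parameters have a density bounded below on an open set. \citet[Theorem~3.1]{nguyen} show that none exists on a compact set whose scales contain no interval. My condition settles, for the designs considered here, all cases between these two. The proof shares two tools with \citet{nguyen}, the adjoint heat potential and backward Brownian motion, and adapts the iteration that \citet{domar} used for Levinson's log-log theorem.\footnote{The integral in \eqref{eq:thick} is a one-sided version of the Fernique--Talagrand majorizing measure integral for Brownian motion \citep[Chapter~11]{ledoux}.}

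Section~\ref{sec:model} sets up the model. Section~\ref{sec:info} studies information and Section~\ref{sec:est} studies estimation. Section~\ref{sec:concl} lists what remains open. Proofs are collected in Appendix~\ref{app}.

\section{The Model}\label{sec:model}
I work with one inside good, except in Section~\ref{sec:multi}, and without nonexcluded covariates. Bold letters denote random objects. An agent buys the good if
\[
\rv z(\beta_0+\beta_1\rv d+\rv e)+\eps>0,\qquad \beta_1\ne0 .
\]
The analyst observes $n$ i.i.d.\ copies of $\rv x=(\rv d,\rv z)$ and of the indicator $\rv y_0$ of no purchase. The c.d.f.\ $F$ of $\eps$ is unknown.

\begin{assumption}[Covariates]\label{a:x}\leavevmode
\begin{enumerate}
\item $\rv e$, $\eps$, and $\rv x$ are mutually independent.
\item The support $Z$ of $\rv z$ is a compact subset of $(0,\infty)$.
\item Conditional on $\rv z$, $\rv d$ is supported on a fixed compact interval $D$, on which its density lies between two fixed positive constants.
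\end{enumerate}
\end{assumption}

\begin{assumption}[Normality]\label{a:e}
$\rv e$ is standard normal.
\end{assumption}

Assumptions~\ref{a:x}(i) and~\ref{a:e} are Assumptions~2 and~4(i) of \citet{kashaev}. The distribution of $\rv z$ on $Z$ is arbitrary, and no density is assumed to be smooth. For a function $h$ and $b\in\R^2$, let
\[
m_b(x)=-z(b_0+b_1d),\qquad T_bh(x)=\E\,h(m_b(x)-z\rv e).
\]
The probability of no purchase is $p=T_\beta F$.

\section{Information}\label{sec:info}
Throughout this section, the true $F$ has a bounded, continuous, and positive density. Then $F+\tau h$ is a c.d.f.\ for every $h\in C_c^\infty$ and all small $|\tau|$, and $p$ is bounded away from $0$ and $1$. Let $S=\partial_bT_bF|_{b=\beta}$. The efficient information matrix $\I$ for $\beta$ is given by
\begin{equation}\label{eq:info}
a\tr\I a=\inf_{h\in C_c^\infty}\E\left[\frac{(a\tr S(\rv x)-T_\beta h(\rv x))^2}{p(\rv x)(1-p(\rv x))}\right],\qquad a\in\R^2 .
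\end{equation}
Other regular paths through $F$ correspond to bounded $h$ and do not lower the infimum. If $\I=0$, then no nontrivial linear combination of $\beta_0$ and $\beta_1$ has a regular $\sqrt n$-consistent estimator \citep{cham86,vdv}.

\subsection{Normal Tastes}
\begin{definition}[Thickness]
The distribution of $\rv z$ is \emph{thick} if \eqref{eq:thick} holds for every $z$ in some nonempty open interval, with the convention $\log(1/0)=\infty$.
\end{definition}

\begin{proposition}\label{p:info}
Under Assumptions~\ref{a:x} and~\ref{a:e}, $\I$ is positive definite if the distribution of $\rv z$ is thick, and $\I=0$ otherwise.
\end{proposition}

The criterion does not involve $\beta$, $F$, or the length of $D$. A distribution whose support contains no interval is not thick. A distribution is thick if, for some $\alpha\in(0,1)$, every subinterval of length $r$ of some fixed interval has probability at least $\exp(-Cr^{-\alpha})$. This covers every density that is bounded below on an interval.

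Continuity is neither necessary nor sufficient. Put mass proportional to $4^{-k}$ on each point $1+j2^{-k}\in(1,2)$ with $j$ odd. Subintervals of length $r$ have probability at least $cr^2$, so this discrete distribution is thick. Next, enumerate the rationals in $[1,2]$ as $q_1,q_2,\dots$, and take the density on $[1,2]$ proportional to
\[
\exp\Big(-\sum_j\frac{\one{0<z-q_j<2^{-j}}}{z-q_j}\Big).
\]
It is positive almost everywhere by the Borel--Cantelli lemma. Yet $\Pr(q_j<\rv z\le q_j+s^2)\le Ce^{-1/s^2}$ for small $s$, so \eqref{eq:thick} fails at every $q_j$, and $\I=0$.

\subsection{Many Goods}\label{sec:multi}
Let good $y=1,\dots,J$ have utility $\rv z_y(\beta_0+\beta_1\rv d+\rv e)+\eps_y$. As in \citet{kashaev}, the analyst observes only whether a purchase was made. The definitions of $T_b$ and $\I$ are unchanged, with $F$ and $h$ now functions on $\R^J$.

\begin{corollary}\label{c:multi}
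Suppose Assumptions~\ref{a:x} and~\ref{a:e} hold, with $Z$ a compact subset of $(0,\infty)\times\R^{J-1}$. If the conditional distribution of $\rv z_1$ given $\rv z/\rv z_1$ is almost surely not thick, then $\I=0$. Otherwise $\I$ is positive definite.
\end{corollary}

Thus, only proportional movements of all prices generate information. If one coordinate of $\rv z$ takes finitely many values, all nonzero, then each ray contains finitely many price vectors, and $\I=0$ however the other prices vary.

\subsection{Other Taste Shocks}
\begin{proposition}\label{p:other}
Suppose Assumption~\ref{a:x} holds, $Z$ is finite, and $\rv e$ has a known distribution with $\E\exp(c|\rv e|)<\infty$ for some $c>0$. If $F$ is identified when $\beta$ is known, then $\I=0$.
\end{proposition}

A latent special covariate identifies $F$ because it has full support and its distributions, indexed by $d\in D$, are boundedly complete \citep[Proposition~3.2]{kashaev}. With finitely many prices and light tails, these same properties rule out regular estimation of $\beta$.

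\section{Estimation of $\beta$}\label{sec:est}
\begin{assumption}[Parameter space]\label{a:par}
$Z$ has at least two points. The vector $\beta$ lies in a known compact set $\mathcal B\subset\R\times(\R\setminus\{0\})$ with nonempty interior, and $F\in\mathcal F=\{F:\int s^2dF(s)\le M\}$ for a known $M>0$.
\end{assumption}

In this section $F$ need not have a density. Let $(\tilde\beta,\tilde F)$ be the least squares estimator, which minimizes $\sum_i(\rv y_0^{(i)}-T_bH(\rv x^{(i)}))^2$ over $(b,H)\in\mathcal B\times\mathcal F$. Let $\tilde p=T_{\tilde\beta}\tilde F$.

\subsection{Thick Price Distributions}
Compute $(\tilde\beta,\tilde F)$ from the first half of the sample, and let $\tilde S(x)=(1,d)\tr\partial_d\tilde p(x)/\tilde\beta_1$. For the second half, stack $\tilde S(\rv x^{(i)})\tr$ into a matrix $\rv S$ and $\rv y_0^{(i)}-\tilde p(\rv x^{(i)})$ into a vector $\rv r$. Define
\[
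\Omega_{ij}=\one{i=j}+\phi\big(m_{\tilde\beta}(\rv x^{(i)})-m_{\tilde\beta}(\rv x^{(j)});\,(\rv z^{(i)})^2+(\rv z^{(j)})^2\big),
\]
where $\phi(\cdot\,;t)$ is the $\mathrm N(0,t)$ density. The estimator is one generalized least squares step,
\[
\hat\beta=\tilde\beta+(\rv S\tr\Omega^{-1}\rv S)^{-}\,\rv S\tr\Omega^{-1}\rv r .
\]
This step is a penalized partially linear regression in the manner of \citet{heckman}, with the kernel supplied by the model.

\begin{proposition}\label{p:rootn}
If Assumptions~\ref{a:x}--\ref{a:par} hold and the distribution of $\rv z$ is thick, then $\sqrt n(\hat\beta-\beta)=O_p(1)$ for every $(\beta,F)\in\mathcal B\times\mathcal F$.
\end{proposition}

Proposition~4.1 of \citet{kashaev} obtains this rate under a covariate density that is smooth and vanishes, together with some derivatives, on the boundary of its support. It also gives asymptotic normality, which I do not claim.

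\subsection{Finitely Many Prices}
\begin{proposition}\label{p:rate}
Suppose Assumptions~\ref{a:x}--\ref{a:par} hold and $Z=\{z_1<\dots<z_K\}$. Let
\[
\rho=\min_{1\le j<K}\;\max_{z_j\le z\le z_{j+1}}\;\prod_{k=1}^K\frac{|z^2-z_k^2|}{z^2+z_k^2}\in(0,1).
\]
Then, with the infimum taken over all estimators,
\[
\inf_{\check\beta}\sup_{(\beta,F)\in\mathcal B\times\mathcal F}\E\norm{\check\beta-\beta}=\rho^{\,(1/2+o(1))\log n/\log\log n}.
\]
The least squares estimator $\tilde\beta$ attains this rate.
\end{proposition}

For $K=2$ the maximum is at $z^2=z_1z_2$, so $\rho=(z_2-z_1)^2/(z_2+z_1)^2$. This gives the formula in the introduction. The proof shows that the lower bound applies separately to every nontrivial linear combination of $\beta_0$ and $\beta_1$.

The constant $\rho$ depends only on price ratios, and each additional price lowers it. The probabilities of the prices and the length of $D$ enter only through the $o(1)$ term. That term is not uniform over designs, so the formula need not describe moderate samples with a fine price grid.

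Informally, $p$ solves the heat equation with $z^2$ as time. Variation in $d$ over a bounded interval reveals about $\log n/\log\log n$ space derivatives at each price, and hence half as many time derivatives. A wrong value of $\beta$ makes the derivatives at neighboring prices incompatible. A change in $F$ can hide an incompatibility of size $\rho^N$ from the first $N$ time derivatives, and essentially no larger one.

\section{Conclusion}\label{sec:concl}
With a normal latent special covariate, identification needs two prices, while regular estimation needs a thick price distribution. For finitely many prices, the best rate is an explicit function of price ratios. I have not determined the rates for infinite supports that are not thick, or the information available when the identity of the purchased good is also observed.

\appendix
\section{Proofs}\label{app}
The positive constants $c$ and $C$ may change from line to line. For functions of $x$, $\norm{\cdot}_2$ is the $L^2$ norm under the law of $\rv x$. Assumption~\ref{a:x} is maintained, and so is Assumption~\ref{a:e} except in Section~\ref{app:other}.

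Call a smooth $u(m,t)$ \emph{caloric} if $\partial_tu=\frac12\partial_m^2u$. For bounded $h$, let $u_h(m,t)=\int h(s)\phi(s-m;t)\,ds$, so that $T_bh(x)=u_h(m_b(x),z^2)$. The integral shows that $u_h$ is caloric and holomorphic on $\mathbb C\times\{\operatorname{Re}t>0\}$, and that it is bounded by $C\sup|h|$ on each compact subset. It also gives
\begin{equation}\label{eq:growth}
|u_h(m,t)|\le e^{|m|^2/(2t)}\sup|h|,\qquad m\in\mathbb C,\ t>0 .
\end{equation}
The set $\mathcal F$ is weakly compact, and $F\mapsto u_F$ is continuous for locally uniform convergence.

\begin{lemma}\label{l:basic}\leavevmode
\begin{enumerate}
\item If $h$ is bounded and not a.e.\ constant, then for each $t>0$ the functions $\partial_mu_h(\cdot,t)$ and $\partial^2_mu_h(\cdot,t)$ are linearly independent on every interval.
\item Under Assumption~\ref{a:par}, $\norm{T_bH-T_\beta F}_2\to0$ implies $b-\beta\to0$, uniformly over $(b,H)$ and $(\beta,F)$ in $\mathcal B\times\mathcal F$.
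\item Under Assumption~\ref{a:par}, $\sup_{\mathcal B\times\mathcal F}\E\norm{\tilde p-p}_2^2=O(n^{-1+\eta})$ for every $\eta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A linear relation extends to $\R$ by analyticity. It makes $u_h(\cdot,t)$ affine, or a constant plus a real exponential. Being bounded, $u_h(\cdot,t)$ is constant. So is $h$, because Gaussian convolution is injective on bounded functions.

(ii) By compactness it suffices to show identification. By continuity and analyticity, $p(d,z)$ is determined for all $z\in Z$ and $d\in\R$. This gives the sign of $\beta_1$ and the law of $(z\beta_0+z\rv e+\eps)/\beta_1$. Its characteristic function is
\[
\exp\big(\ii\xi z\beta_0/\beta_1-\xi^2z^2/(2\beta_1^2)\big)\,\E\exp(\ii\xi\eps/\beta_1).
\]
The ratio at two prices, for $\xi$ near zero, gives $\beta_0/\beta_1$ and $\beta_1^2$. Hence $\beta$, and then $F$, is identified.

(iii) For each $k$, the functions $T_bH$ lie in a fixed ball of $C^k$ on a rectangle. Their sup-norm entropy at scale $\delta$ is therefore $O(\delta^{-2/k})$. For least squares over a bounded class that contains the regression function, the risk is at most a constant times $\delta+(1+\text{entropy})/n$ \citep[Theorem~11.4]{gyorfi}. This gives $O(n^{-k/(k+2)})$, and $k$ is arbitrary.
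\end{proof}

\subsection{Proof of Proposition~\ref{p:info}}
Let $G$ be the law of $\rv t=\rv z^2$, and let $\rv m=m_\beta(\rv x)$. Put
\[
\ell_t(s)=\sqrt{-\log G((t,t+s^2])},\qquad \Gamma(t)=\int_0^1\ell_t(s)\,ds .
\]
The function $\ell_t$ is nonincreasing, and $z\mapsto z^2$ is increasing and locally bi-Lipschitz on $(0,\infty)$. So \eqref{eq:thick} holds at $z$ if and only if $\Gamma(z^2)<\infty$.

\begin{lemma}\label{l:dense}
Suppose the distribution of $\rv z$ is not thick. If $\norm w_2<\infty$ and $\E[w(\rv x)e^{\ii\xi\rv m-\rv t\xi^2/2}]=0$ for all $\xi\in\R$, then $w(\rv x)=0$ a.s.
\end{lemma}
\begin{proof}
Scale $w$ so that $\norm w_2^2\le1/2$. Since $\rv x$ is bounded, the hypothesis holds for all $\xi\in\mathbb C$. Fix $t$ with $\Gamma(t)=\infty$, and define the entire function
\[
\Psi(\xi)=\E\big[w\,e^{\ii\xi\rv m-(\rv t-t)\xi^2/2}\one{\rv t>t}\big]=-\E\big[w\,e^{\ii\xi\rv m-(\rv t-t)\xi^2/2}\one{\rv t\le t}\big].
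\]
The first expression, where $\operatorname{Re}\xi^2\ge0$, and the second, elsewhere, give $|\Psi(\xi)|\le e^{C|\operatorname{Im}\xi|}$. So $e^{\ii C\xi}\Psi(\xi)$ is bounded in the upper half-plane. A nonzero bounded holomorphic function there has a finite logarithmic integral \citep[Chapter~III]{koosis}. Hence either $\Psi\equiv0$ or
\begin{equation}\label{eq:logint}
\int_1^\infty\frac{-\log|\Psi(\xi)|}{\xi^2}\,d\xi<\infty .
\end{equation}
For $\xi>0$ and $s\in(0,1)$, the Cauchy--Schwarz inequality gives
\[
|\Psi(\xi)|^2\le\tfrac12\big(e^{-\ell_t(s)^2}+e^{-s^2\xi^2}\big)\le\exp\big(-\min\{\ell_t(s),s\xi\}^2\big).
\]
The region $\{(s,y):0<s<1,\ s<y<\ell_t(s)\}$ has area at least $\Gamma(t)-1/2=\infty$. In the coordinates $(\xi,y)$ with $\xi=y/s$, its area element is $y\xi^{-2}\,dy\,d\xi$. By the last display, its points satisfy $\xi>1$ and $y^2\le-2\log|\Psi(\xi)|$. So its area is at most the integral in \eqref{eq:logint}. Therefore $\Psi\equiv0$.

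This holds for a dense set of $t$. It follows that $\E[we^{\ii\xi\rv m}\mid\rv t]=0$ a.s.\ for each $\xi$. Thus $\E[we^{\ii\xi\rv m+\ii\xi'\rv t}]=0$ for all real $\xi,\xi'$. Since $(\rv m,\rv t)$ determines $\rv x$, $w=0$.
\end{proof}

\begin{lemma}\label{l:interior}
Suppose $\Gamma<\infty$ on a nondegenerate compact interval $I\subset(0,\infty)$, and let $\eta>0$. There are a nondegenerate compact interval $I'\subset I$ and a constant $C$ such that, for all $m_0$ and all $u$ caloric on $\R\times(0,\infty)$,
\[
\sup_{t\in I'}\int_{m_0-\eta}^{m_0+\eta}|u(m,t)|\,dm\le C\int_I\int_{m_0-2\eta}^{m_0+2\eta}|u(m,t)|\,dm\,dG(t).
\]
\end{lemma}
\begin{proof}
I may take $m_0=0$ and $I$ of length at most one. Every nondegenerate subinterval of $I$ has positive mass.

\emph{Step 1: choice of $I'$.} Let $A_k=\exp(2^k)$ and
\[
r_k(t)=\sup\{r\in[0,1]:G([t,t+r])<1/A_k\},\qquad \kappa_k(\tau)=4\sqrt{2^k(\tau+4^{-k})},
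\]
with $\sup\emptyset=0$. Since $t\mapsto G([t,t+r])$ is upper semicontinuous, $r_k$ is lower semicontinuous. If $s^2<r_k(t)$, then $\ell_t(s)>2^{k/2}$. Summing a geometric series under the integral sign gives $\sum_k\sqrt{2^kr_k(t)}\le4\Gamma(t)$. So the closed sets $\{t\in I:\sum_{k\ge j}\kappa_k(r_k(t))\le\eta/2\}$ increase to $I$ as $j\to\infty$. By Baire's theorem there are $j\ge2$ and $t^-<t^+$ in $I$ with
\begin{equation}\label{eq:baire}
\sum_{k\ge j}\kappa_k(r_k(t))\le\eta/2\qquad\text{for all }t\in[t^-,t^+].
\end{equation}
Let $t^\circ$ be the midpoint and $I'=[t^\circ,t^+]$. Increase $j$ until $G([t^-,t^\circ])\ge1/A_j$.

\emph{Step 2: a bound for Brownian motion $\rv W$.} Cover $[0,1]$ by $[0,4^{-k}]$ and the intervals $[4^{-i},4^{1-i}]$, $1\le i\le k$. On each, apply $\Pr(\sup_{\tau\le T}|\rv W_\tau|\ge y)\le2e^{-y^2/(2T)}$. For $k\ge2$ this gives
\begin{equation}\label{eq:bm}
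\Pr\big(|\rv W_\tau|\ge\kappa_k(\tau)\text{ for some }\tau\le1\big)\le2(k+1)A_k^{-2}\le1/(2A_k).
\end{equation}

\emph{Step 3: iteration.} Let
\[
U(m,t)=\int_{-\eta}^{\eta}|u(m+y,t)|\,dy,\qquad V(t)=\int_{-2\eta}^{2\eta}|u(y,t)|\,dy .
\]
Both are continuous, and $U(m,t)\le V(t)$ for $|m|\le\eta$. By homogeneity it suffices to show that $\int_IV\,dG\le1$ implies $U(0,\cdot)\le2A_j$ on $I'$. Under this normalization, $G(I\cap\{V>A_k\})<1/A_k$. Hence some $s^*\in[t^-,t^\circ]$ has $V(s^*)\le A_j$, and
\begin{equation}\label{eq:bad}
V>A_k\text{ on }[s,s']\subset I\quad\Longrightarrow\quad s'-s\le r_k(s).
\end{equation}

Suppose $U(0,t_j)>2A_j$ for some $t_j\in I'$, and set $m_j=0$. I construct points $(m_k,t_k)$, $k\ge j$, with $t_k\in[s^*,t^+]$ nonincreasing, such that
\begin{enumerate}[label=(\alph*)]
\item $|m_k|\le\eta/2$ and $U(m_k,t_k)>2A_k$;
\item $V>A_k$ on $[t_{k+1},t_k]$, and $|m_{k+1}-m_k|=\kappa_k(t_k-t_{k+1})$.
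\end{enumerate}
Given $(m_k,t_k)$, let $s_k$ be the largest $s\in[s^*,t_k]$ with $V(s)\le A_k$. Then $s_k<t_k$. By \eqref{eq:bad} and \eqref{eq:baire}, $\kappa_k(t_k-s)\le\eta/2$ for $s\in(s_k,t_k]$. So the compact region
\[
\{(m,s):s_k\le s\le t_k,\ |m-m_k|\le\kappa_k(t_k-s)\}
\]
lies in $\{|m|\le\eta\}$. Run $(m_k+\rv W_\tau,t_k-\tau)$ until it reaches the bottom or the sides of this region. Each translate of $u$ is a bounded martingale along the stopped path. So $U(m_k,t_k)$ is at most the expectation of $U$ at the stopping point. On the bottom, $U\le V(s_k)\le A_k$. By \eqref{eq:bm},
\[
2A_k<A_k+\frac{1}{2A_k}\max_{\text{sides}}U .
\]
Thus some point $(m_{k+1},t_{k+1})$ on the sides has $U>2A_k^2=2A_{k+1}$. Then $V(t_{k+1})>A_k$, so $t_{k+1}>s_k$, and (b) holds.

For $j\le i\le k$, (b) gives $V>A_i$ on $[t_{k+1},t_i]$. By \eqref{eq:bad}, $t_i-t_{i+1}\le r_i(t_{k+1})$. Therefore
\[
|m_{k+1}|\le\sum_{i=j}^k\kappa_i(r_i(t_{k+1}))\le\eta/2,
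\]
which completes the induction. But (a) contradicts the boundedness of $U$ on compact sets.
\end{proof}

\begin{lemma}\label{l:dist}
Suppose the distribution of $\rv z$ is thick, and $F$ is any bounded function that is not a.e.\ constant. There is $c>0$ such that
\[
\E\,|a\tr S(\rv x)-u(m_b(\rv x),\rv t)|\ge c\norm a
\]
for all $a\in\R^2$, all $b$ near $\beta$, and all $u$ caloric on $\R\times(0,\infty)$.
\end{lemma}
\begin{proof}
Direct calculation gives $a\tr S(x)=\sigma_a(m_\beta(x),z^2)$, where
\[
\sigma_a(m,t)=(\alpha_0\sqrt t+\alpha_1m)\,\partial_mu_F(m,t),\qquad\alpha_1=a_1/\beta_1,\quad\alpha_0=\alpha_1\beta_0-a_0 .
\]
Choose a short compact interval $I$ on which $\Gamma<\infty$. Choose $m_0$ and $\eta$ so that $\{m_b(d,z):d\in D\}$ contains $L=[m_0-2\eta,m_0+2\eta]$ whenever $z^2\in I$ and $b$ is near $\beta$. By Assumption~\ref{a:x}(iii), the expectation in the lemma is at least
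\[
c\inf_{u\text{ caloric}}\int_I\int_L|\sigma_a-u|\,dm\,dG-C\norm{b-\beta}\norm a .
\]
The infimum is a seminorm in $a$, so it remains to show that it vanishes only at $a=0$.

Let caloric $u_n$ converge to $\sigma_a$ in $L^1(L\times I,dm\,dG)$. By Lemma~\ref{l:interior}, $u_n(\cdot,t)$ converges in $L^1[m_0-\eta,m_0+\eta]$ uniformly in $t\in I'$. The limit is continuous in $t$. It equals $\sigma_a(\cdot,t)$ for $G$-almost every $t$, hence on a dense set, hence on all of $I'$. So on an open rectangle $\sigma_a$ is a distributional limit of caloric functions, and there
\[
0=(\partial_t-\tfrac12\partial_m^2)\sigma_a=\frac{\alpha_0}{2\sqrt t}\,\partial_mu_F-\alpha_1\partial_m^2u_F .
\]
Lemma~\ref{l:basic}(i) gives $\alpha_0=\alpha_1=0$, so $a=0$.
\end{proof}

If the distribution of $\rv z$ is thick, Lemma~\ref{l:dist} and \eqref{eq:info} show that $\I$ is positive definite. Suppose it is not thick, and let $w$ be orthogonal in $L^2$ to $T_\beta h$ for all $h\in C_c^\infty$. Then the finite signed measure $\E[w\one{\rv m-\rv z\rv e\in\cdot}]$ is zero. So is its Fourier transform $\E[we^{\ii\xi\rv m-\rv t\xi^2/2}]$, and Lemma~\ref{l:dense} gives $w=0$. Thus the functions $T_\beta h$ are dense in $L^2$, and $\I=0$.\qed

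\subsection{Proof of Corollary~\ref{c:multi}}
Let $\boldsymbol\theta=\rv z/\rv z_1$ and $\rv v=\beta_0+\beta_1\rv d+\rv e$. Conditional on $\boldsymbol\theta=\theta$, the functions $p$, $S$, and $T_\beta h$ are those of the binary model with price $\rv z_1$, with $F(s\theta)$ and $h(s\theta)$ in place of $F(s)$ and $h(s)$. The function $s\mapsto F(s\theta)$ is continuous, is positive at zero, and vanishes at $-\infty$. So it is not a.e.\ constant.

Suppose $a\tr\I a=0$ for some $a\ne0$. Along a subsequence of a minimizing sequence in \eqref{eq:info}, $\E[|a\tr S-T_\beta h_n|\mid\boldsymbol\theta]\to0$ a.s. By Lemma~\ref{l:dist}, the conditional distribution of $\rv z_1$ is almost surely not thick.

Conversely, suppose it is almost surely not thick, and let $w$ be orthogonal to every $T_\beta h$. The signed measure $\E[w\one{-\rv z\rv v\in\cdot}]$ on $\R^J$ is zero. Since $\rv v\ne0$ a.s., $(\boldsymbol\theta,\rv z_1\rv v)$ is a function of $\rv z\rv v$. So almost surely $\E[we^{-\ii\xi\rv z_1\rv v}\mid\boldsymbol\theta]=0$ for all rational $\xi$, and hence for all real $\xi$. Lemma~\ref{l:dense}, applied conditionally, gives $w=0$. Thus $\I=0$.\qed

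\subsection{Proof of Proposition~\ref{p:other}}\label{app:other}
Suppose $\I\ne0$. Then some $w\ne0$ is orthogonal to every $T_\beta h$. Taking Fourier transforms as above gives
\[
\sum_jW_j(\xi)\varphi(z_j\xi)=0,\qquad W_j(\xi)=\E[we^{\ii\xi\rv m}\one{\rv z=z_j}],\quad\varphi(\xi)=\E e^{-\ii\xi\rv e},
\]
where $z_1<\dots<z_K$ are the prices. The $W_j$ are entire, are bounded by $Ce^{C|\operatorname{Im}\xi|}$, and are not all zero. Let $k$ be the largest index with $W_k\not\equiv0$. Then $k\ge2$, since $\varphi(0)=1$. Put $q_j=z_j/z_k<1$ for $j<k$. Rescaling $\xi$ and factoring out the zero of $W_k$ at the origin gives
\[
\xi^lV(\xi)\varphi(\xi)=\sum_{j<k}V_j(\xi)\varphi(q_j\xi),\qquad V(0)=1,
\]
where $V$ and the $V_j$ are entire and obey a bound of the same form.

Let $\omega(\xi)=|\operatorname{Im}\xi|+|\xi|^{1/2}$. Then $\log|V|\le C\omega$, and $\omega(q\xi)\le\sqrt q\,\omega(\xi)$ for $0<q<1$. For multi-indices $\nu\in\{0,1,\dots\}^{k-1}$, write $q^\nu=\prod_jq_j^{\nu_j}$. Since $\sum_\nu\sqrt{q^\nu}<\infty$, the product $\Pi(\xi)=\prod_\nu V(q^\nu\xi)$ and all its subproducts are entire and bounded by $e^{C\omega}$. Also $\Pi(0)=1$. Let $\Pi_j$ be the subproduct over $\nu\ne0$ with $\nu_j=0$, so that $\Pi(\xi)=V(\xi)\Pi_j(\xi)\Pi(q_j\xi)$. Then $A=\Pi\varphi$ satisfies
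\[
A(\xi)=\xi^{-l}\sum_{j<k}V_j(\xi)\Pi_j(\xi)A(q_j\xi).
\]
By the exponential moment, $A$ is holomorphic on a neighborhood of a closed disc around zero. The recursion extends it to an entire function that agrees with $\Pi\varphi$ on $\R$. Outside the disc, $|A(\xi)|\le e^{C_1\omega(\xi)}\max_j|A(q_j\xi)|$. Induction over annuli gives $|A|\le Ce^{C_2\omega}$ with $C_2=C_1/(1-\sqrt{q_{k-1}})$.

Take a nonzero Gevrey bump function with Fourier transform bounded by $C\exp(C|\operatorname{Im}\xi|-|\xi|^{2/3})$, and multiply $\Pi$ and $A$ by this transform. By the Paley--Wiener theorem, there is a nonzero $\chi\in C_c^\infty$ such that $\E\chi(\cdot-\rv e)$ has compact support. Passing to the real or imaginary part, I may take $\chi$ real. The convolution $h=\chi(\cdot/z_1)*\dots*\chi(\cdot/z_K)$ is a nonzero element of $C_c^\infty$, and $\E h(\cdot-z_j\rv e)$ has compact support for every $j$. Since $\rv m$ is bounded, a distant translate $\bar h$ of $h$ has $T_\beta\bar h(\rv x)=0$. For small $\tau$, the c.d.f.\ $F+\tau\bar h$ is then observationally equivalent to $F$.\qed

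\subsection{Proof of Proposition~\ref{p:rootn}}
Here $n$ denotes the size of the second half of the sample.

\emph{Step 1: the first stage.} Lemma~\ref{l:basic} gives $\norm{\tilde p-p}_2=O_p(n^{-2/5})$ and $a^*=\beta-\tilde\beta\to_p0$. Let $h^*=F-\tilde F$. By Chebyshev's inequality, its $L^2(\R)$ norm is bounded by a constant. Taylor's formula for $b\mapsto T_bF$ gives, uniformly in $x$,
\begin{equation}\label{eq:taylor}
p-\tilde p=S\tr a^*+T_{\tilde\beta}h^*+O(\norm{a^*}^2).
\end{equation}
So Lemma~\ref{l:dist} gives $a^*=O_p(n^{-2/5})$. Apply the inequality $\norm{g'}^2\le C\norm g(\norm g+\norm{g''})$ in $L^2(D)$ to $g=(\tilde p-p)(\cdot,z)$, and integrate over $z$. Second derivatives are uniformly bounded, so $\norm{\tilde S-S}_2=O_p(n^{-1/5})$.

\emph{Step 2: the error of the correction.} Define $T:L^2(\R)\to\R^n$ by $Th=(T_{\tilde\beta}h(\rv x^{(i)}))_i$. Then $\Omega=\mathrm{Id}+TT^*$. By \eqref{eq:taylor},
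\[
\rv r=\rv Sa^*+Th^*+R+\nu,
\]
where $\nu_i=\rv y_0^{(i)}-p(\rv x^{(i)})$ and $\norm R^2=O_p(n\cdot n^{-4/5}\cdot n^{-2/5})=o_p(1)$. Let $\Sigma=\rv S\tr\Omega^{-1}\rv S$. When $\Sigma$ is invertible, $P=\Sigma^{-1/2}\rv S\tr\Omega^{-1/2}$ has two orthonormal rows, and
\[
\Sigma^{1/2}(\hat\beta-\beta)=P\,\Omega^{-1/2}(Th^*+R+\nu).
\]
Both $\Omega^{-1/2}$ and $\Omega^{-1/2}T$ have norm at most one. Given the first half and all covariates, the $\nu_i$ are independent and centered, so $\E\norm{P\Omega^{-1/2}\nu}^2\le1/2$. Hence the right-hand side is $O_p(1)$.

\emph{Step 3: the smallest eigenvalue.} It remains to show that $n/\lambda_{\min}(\Sigma)=O_p(1)$. Write $f_{a,h}=|a\tr\tilde S-T_{\tilde\beta}h|$. The ridge regression identity is
\[
a\tr\Sigma a=\min_{h\in L^2(\R)}\Big\{\sum_if_{a,h}(\rv x^{(i)})^2+\norm h_{L^2}^2\Big\}.
\]
If $\lambda_{\min}(\Sigma)\le\delta^2n$, then some $f_{a,h}$ with $\norm a=1$ and $\norm h_{L^2}\le\delta\sqrt n$ has sample mean at most $\delta$. Condition on the first half. By Lemma~\ref{l:dist} and Step~1, with probability tending to one, every $f_{a,h}$ with $\norm a=1$ has population mean at least $c/2$.

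Now $T_{\tilde\beta}h(x)$ is the inner product of $h$ with a normal density whose $L^2$ norm is bounded uniformly in $x$. Symmetrization and contraction \citep[Lemma~6.3 and Theorem~4.12]{ledoux} therefore bound the expected largest gap between sample and population means over this class by $C(n^{-1/2}+\delta)$. For $\delta<c/4$, Markov's inequality gives $\Pr(\lambda_{\min}(\Sigma)\le\delta^2n)\le C\delta+o(1)$.\qed

\subsection{Proof of Proposition~\ref{p:rate}}
\emph{Step 1: contours.} Let $t_j=z_j^2$ and $B(t)=\prod_k(t-t_k)/(t+t_k)$. For $1\le j<K$, let $c_j$ maximize $|B|$ on $[t_j,t_{j+1}]$. Then $B'(c_j)=0$ and $\min_j|B(c_j)|=\rho$. Moreover,
\[
|B(c_j+\ii y)|^2=\prod_k\frac{(c_j-t_k)^2+y^2}{(c_j+t_k)^2+y^2}
\]
is strictly increasing in $|y|$, and
\begin{equation}\label{eq:saddle}
\frac{B(c_j+\ii y)}{B(c_j)}=\exp\big(\mu_jy^2+O(|y|^3)\big),\qquad\mu_j=\frac12\sum_k\Big[\frac1{(c_j-t_k)^{2}}-\frac1{(c_j+t_k)^{2}}\Big]>0 .
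\end{equation}
Fix $r\in(\rho,1)$. Since $|B|\to1$ uniformly as $\operatorname{Re}t\to0$ or $|t|\to\infty$, there is a rectangle $Q=[c_0,c_K]+\ii[-Y,Y]$, with $0<c_0<t_1$ and $c_K>t_K$, on whose boundary $|B|\ge r$. Cut it into $Q_j=[c_{j-1},c_j]+\ii[-Y,Y]$, $j=1,\dots,K$. The only zero of $B$ in $Q_j$ is $t_j$, and $|B|\ge\rho$ on $\partial Q_j$.

\emph{Step 2: comparing two models.} Take $(\beta,F)$ and $(b,H)$ in $\mathcal B\times\mathcal F$ with $\gamma=\norm{b-\beta}$ small. Put $\lambda=\beta_1/b_1$ and $\alpha=\lambda b_0-\beta_0$. Then $m_\beta=\lambda m_b+\alpha z$ and $|\alpha|+|\lambda^2-1|\asymp\gamma$. Define the caloric functions
\[
g_j(m,t)=u_F\big(\lambda m+\alpha z_j,\ t_j+\lambda^2(t-t_j)\big),\qquad\Delta_j=u_H-g_j .
\]
They are holomorphic for $t$ near $Q$. At price $z_j$,
\begin{equation}\label{eq:diff}
T_bH(x)-T_\beta F(x)=\Delta_j(m_b(x),t_j).
\end{equation}
Uniformly over the two models, over bounded $m$, and over $t$ near $Q$,
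\begin{equation}\label{eq:g}
\begin{aligned}
g_j-u_F&=O(\gamma),\\
g_{j+1}-g_j&=\alpha(z_{j+1}-z_j)\,\partial_mu_F+\tfrac12(1-\lambda^2)(t_{j+1}-t_j)\,\partial_m^2u_F+O(\gamma^2).
\end{aligned}
\end{equation}
Let $P_{j,L}$ be the Taylor polynomial of $\Delta_j(\cdot,t_j)$ at zero of degree less than $2L$. By \eqref{eq:growth} and Cauchy's estimate on the circle $|m|=\sqrt L$, on any fixed disc
\begin{equation}\label{eq:tail}
|\Delta_j(\cdot,t_j)-P_{j,L}|\le(C/L)^L .
\end{equation}

\emph{Step 3: upper bound.} Suppose $\norm{T_bH-T_\beta F}_2\le\delta$, and let $\delta\to0$. All bounds in this step are uniform over the two models. Lemma~\ref{l:basic}(ii) gives $\gamma\to0$.

By \eqref{eq:diff}, $\Delta_j(\cdot,t_j)$ has $L^2$ norm $O(\delta)$ on an interval that lies in a fixed bounded set and has length bounded below. On a fixed disc, a polynomial of degree less than $2L$ is bounded by $C^L$ times its $L^2$ norm on such an interval, as its Legendre expansion shows. With \eqref{eq:tail}, this gives $|\Delta_j(\cdot,t_j)|\le C^L(\delta+L^{-L})$ for $|m|\le2$. The least $L$ with $L^{-L}\le\delta$ is $o(\log(1/\delta))$, so the bound is $\delta^{1-o(1)}$.

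Fix $\eta\in(0,1/2)$, and let $N=\lfloor(1-\eta)\log(1/\delta)/\log\log(1/\delta)\rfloor$. For $m\in[-1,1]$ and $k<N$, the heat equation and Cauchy's estimate give
\[
\frac{|\partial_t^k\Delta_j(m,t_j)|}{k!}\le\frac{(2k)!}{2^kk!}\,\delta^{1-o(1)}\le(2N)^N\delta^{1-o(1)}=\delta^{\eta-o(1)} .
\]
Choose $j^*$ with $|B(c_{j^*})|=\rho$, and a polynomial $q$ with $q(c_j)=\one{j=j^*}$ for $1\le j<K$. Let
\[
X(m)=\sum_{j=1}^K\oint_{\partial Q_j}\Delta_j(m,t)\,q(t)B(t)^{-N}dt .
\]
The $j$th integral is unchanged if $\Delta_j(m,\cdot)$ is replaced by its Taylor polynomial at $t_j$ of degree less than $N$. Hence $|X(m)|\le C^N\delta^{\eta-o(1)}\to0$.

Now evaluate $X(m)$ edge by edge. The edges on $\partial Q$ contribute $O(r^{-N})$. The edge shared by $Q_j$ and $Q_{j+1}$ contributes
\[
\ii\int_{-Y}^Y(g_{j+1}-g_j)(m,c_j+\ii y)\,q(c_j+\ii y)\,B(c_j+\ii y)^{-N}dy .
\]
By \eqref{eq:g} and Cauchy's estimate, $(g_{j+1}-g_j)/\gamma$ is uniformly bounded and uniformly Lipschitz in $y$. By Step~1, $|B(c_j+\ii y)/B(c_j)|\ge e^{cy^2}$ for $|y|\le Y$. Substitute $y=s/\sqrt N$, and use \eqref{eq:saddle} and dominated convergence. The contribution equals
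\[
\ii B(c_j)^{-N}\sqrt{\pi/(\mu_jN)}\,\big[(g_{j+1}-g_j)(m,c_j)\,q(c_j)+o(1)\gamma\big].
\]
By \eqref{eq:g}, Lemma~\ref{l:basic}(i), and compactness of $\mathcal F$, some $m\in[-1,1]$ has $|(g_{j^*+1}-g_{j^*})(m,c_{j^*})|\ge c\gamma$. For this $m$ the term $j^*$ dominates the other shared edges. So $c\gamma\rho^{-N}N^{-1/2}\le Cr^{-N}$, that is,
\[
\norm{b-\beta}\le C\sqrt N(\rho/r)^N .
\]
Apply this to $(b,H)=(\tilde\beta,\tilde F)$ with $\delta=n^{-1/2+\eta}$. By Lemma~\ref{l:basic}(iii), the event $\norm{\tilde p-p}_2>\delta$ has probability $O(n^{-\eta})$. Its contribution to the risk is negligible because $\mathcal B$ is bounded. Here $N\sim(1-\eta)(\frac12-\eta)\log n/\log\log n$. Letting $\eta\to0$ and $r\to1$ proves the upper bound.

\emph{Step 4: lower bound.} Let $\beta$ be interior to $\mathcal B$. Let $F$ have density proportional to $(M/2+s^2)^{-2}$, which has second moment $M/2$. For large $N$, take any $b$ with $\gamma=\norm{b-\beta}=\rho^Ne^{-\sqrt N}$. I construct $H=F+h\in\mathcal F$ such that every $\Delta_j(\cdot,t_j)$ vanishes to order $2N$ at zero.

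For $l\in\{0,1\}$, let $f_{jl}(t)=(1+t)^{l+1/2}\,\partial_m^l(g_j-u_F)(0,t)$, which is $O(\gamma)$ on $Q$. Let $R_l$ be $B^N$ times the sum over $j$ of the principal part of $f_{jl}B^{-N}$ at $t_j$. This is Hermite's rational interpolant \citep{walsh}. It has real coefficients, its poles are among the $-t_k$, and it vanishes at infinity. The difference $R_l-f_{jl}$ vanishes to order $N$ at $t_j$. For $t\notin Q$,
\[
R_l(t)=B(t)^N\sum_j\frac1{2\pi\ii}\oint_{\partial Q_j}\frac{f_{jl}(\tau)}{B(\tau)^N(t-\tau)}\,d\tau .
\]
The map $\zeta=(1-t)/(1+t)$ takes the right half-plane to the unit disc. As functions of $\zeta$, both $B$ and $R_l$ are holomorphic on a fixed larger disc. On the circle $|\zeta|=1+1/N$, one has $\operatorname{Re}t<0$ and $|B|\le1+C/N$, so $|R_l|\le C\gamma\rho^{-N}$. Hence
\[
R_l=\sum_{k\ge0}R_{lk}\zeta^k,\qquad|R_{lk}|\le Ce^{-\sqrt N}(1+1/N)^{-k}.
\]

Let $\psi_k(s)=(2^kk!)^{-1/2}\mathrm H_k(s)e^{-s^2/2}$, where $\mathrm H_k$ is the Hermite polynomial. The generating function $\sum_k\mathrm H_k(s)e^{-s^2/2}v^k/k!$ equals $e^{v^2-(s-2v)^2/2}$. Its convolution with $\phi(\cdot\,;t)$ has value $(1+t)^{-1/2}e^{-\zeta v^2}$ and derivative $2v(1+t)^{-3/2}e^{-\zeta v^2}$ at zero. Comparing coefficients gives
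\[
\partial_m^lu_{\psi_{2k+l}}(0,t)=\psi_{2k+l}^{(l)}(0)\,(1+t)^{-l-1/2}\zeta^k,\qquad l\in\{0,1\}.
\]
Define
\[
h=\sum_{l=0}^1\sum_{k\ge0}R_{lk}\,\psi_{2k+l}\big/\psi^{(l)}_{2k+l}(0).
\]
Here $\psi_{2k}(0)^2=4^{-k}\binom{2k}k$ and $\psi_{2k+1}'(0)^2=(4k+2)\psi_{2k}(0)^2$, and each Schwartz seminorm of $\psi_k$ grows at most polynomially in $k$. So each Schwartz seminorm of $h$ is $O(N^Ce^{-\sqrt N})$, which tends to zero. The density of $F$ has polynomial tails, so $H=F+h\in\mathcal F$ for large $N$.

By parity, $\partial_m^lu_h(0,t)=(1+t)^{-l-1/2}R_l(t)$. Thus $\Delta_j(0,\cdot)$ and $\partial_m\Delta_j(0,\cdot)$ vanish to order $N$ at $t_j$. The heat equation then gives $P_{j,N}=0$. By \eqref{eq:diff} and \eqref{eq:tail},
\[
\sup_{x\in D\times Z}|T_bH(x)-T_\beta F(x)|\le(C/N)^N .
\]
Let $N$ be the least integer that makes the right-hand side at most $n^{-1/2}$, so that $N\sim\frac12\log n/\log\log n$. Since $T_\beta F$ is bounded away from $0$ and $1$, the Kullback--Leibler divergence between the two laws of the sample is bounded in $n$. Le Cam's two-point inequality shows that every estimator has risk at least $c\gamma=c\rho^Ne^{-\sqrt N}$ at one of the two models. The direction of $b-\beta$ was arbitrary, so the same holds for any nontrivial linear combination of the coordinates of $\beta$.\qed

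\end{document}
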